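# One Neuromodulator Is Enough: Deep Hebbian Networks Can Rewrite Themselves from Two Stimuli

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuromodulator sends the same number to every synapse, and is commonly considered too coarse to direct learning in a deep network. The AutoHebb networks of Levine, van Dijk and Kay learn from such a signal, which they generate themselves. In list-linking, they must also revise what they know while seeing only two inputs. How much of itself can a network rewrite under these constraints?

We answer this question for tanh networks of any depth, with arbitrary biases and arbitrary nonzero plasticity coefficients. We prove that (i) two overlapping inputs and one arbitrarily weak neuromodulator can carry the weights above the first layer exactly from any values to any others, apart from an exceptional set of codimension at least two; (ii) AutoHebb's own memoryless control network can generate the required signal, so that the model can run any finite-memory learning algorithm, exactly and indefinitely, given repeated trials; and (iii) complete rewriting fails for orthogonal inputs, can fail after a layer of width one, and fails for linear networks, where small updates are irreversible. The proofs combine geometric control with a functional transcendence theorem.

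## 1 Introduction

An animal that learns one new fact may need to revise much of its earlier knowledge. A leading account of the underlying synaptic changes is the 3-factor rule, in which the product of pre- and post-synaptic activity is multiplied by a broadcast signal [2]. AutoHebb [1], building on [3], lets a feedforward network compute this signal for itself. It succeeds at list-linking, where two previously learned rankings are merged after exposure to a single pair of items in its two orders.

This success raises a question about the rule itself. Global third factors are usually regarded as lacking the specificity needed for high-dimensional targets [4]. The classical remedy is to correlate reward with independent noise at each unit [5], but AutoHebb's hidden units are deterministic. During linking, only two update directions are available at any moment, in a space of tens of thousands of weights. One might therefore expect many conserved quantities, and hence strong restrictions on what *any* control network could teach. The theory in [1] concerns linear networks with a fixed error-gated signal, and leaves this open.

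Past universality results use richer learning signals. Finn and Levine [6] showed that gradient descent on a specially constructed network can approximate any learning algorithm. The closest result, due to Lindsey and Litwin-Kumar [7], obtains this with Hebbian updates. It uses a sufficiently large, specially constructed network and feedback pathways that address individual units. Controllability results for residual networks [8–11] treat the weights as controls and steer the data. Lie brackets have also been used to count the conservation laws of gradient flow [12].

Here the weights are the state, the control is one scalar, and the main architecture is given. We show that the expected conserved quantities do not exist, and that the network can reach almost any target autonomously. Compared with [6, 7], our result is exact, needs no unit-specific feedback, and holds from almost every initialization. Unlike those results, it concerns a finite set of inputs that are presented repeatedly.

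## 2 Model

### 2.1 Architecture

The **main network** has $L$ plastic layers of widths $n_1,\dots,n_L$. Unless stated otherwise, $n_1,\dots,n_{L-1}\ge2$. Let $W_l$ be the total (fixed plus plastic) weight matrix of layer $l$, and let $\theta=(W_1,\dots,W_L)$. On input $x$,

$$h_0=x,\qquad h_l=\tanh(W_lh_{l-1}+b_l).$$

The binary response is given by the sign of a fixed affine readout of $h_L$. There are finitely many distinct inputs $x_1,\dots,x_p$, and $h_l^k=h_l^k(\theta)$ denotes the activity on $x_k$.

A trial with input $x_k$ and neuromodulator value $m$ changes the weights to

$$\Phi_{k,m}(\theta)=\theta+mX_k(\theta),\qquad X_k(\theta)=\big(A_l\odot h_l^k(h_{l-1}^k)^\top\big)_{l=1}^L. \tag{1}$$

This is the rule of [1] without decay, which is the setting of its benchmarks, with the learning rate absorbed into $A_l$. The biases are arbitrary. The entries of $A_l$ are arbitrary nonzero numbers.

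The **control network** outputs $m=\mathcal C(h_L,\phi)$, where $\phi\in\{0,1\}$ reports whether the response was correct. As in [1], it has one hidden tanh layer and a tanh output. It has no memory and no access to the weights.

### 2.2 Overlap and leaves

For a unit $u$, let $w_u$ be its incoming weights and $\Lambda_u$ the diagonal matrix of their plasticity coefficients. Two inputs $x,x'$ **overlap** if, for every first-layer unit $u$, the matrix

$$\begin{pmatrix}\langle x,\Lambda_ux\rangle&\langle x,\Lambda_ux'\rangle\\ \langle x,\Lambda_ux'\rangle&\langle x',\Lambda_ux'\rangle\end{pmatrix} \tag{2}$$

is invertible and has no zero entry. If all entries of $A_1$ are equal, this means that $x,x'$ are neither parallel nor orthogonal. For almost every $A_1$, any two non-parallel $\pm1$ vectors overlap.

One restriction on learning is immediate: a first-layer row $w_u$ can move only along $\operatorname{span}_k\{\Lambda_ux_k\}$. Let $E$ be the space of all weight changes that respect this restriction, with the changes to $W_2,\dots,W_L$ unconstrained. Learning stays in a **leaf** $\theta+E$.

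A set is **thin** if it is closed and is covered by countably many submanifolds of codimension at least two.

## 3 Tasks

### 3.1 Weight rewriting

Given $\theta$ and $\theta^*$ in the same leaf, the task is to reach $\theta^*$ from $\theta$ in finitely many updates (1). Setting $m=0$ skips a trial. A solution can therefore be carried out along any trial sequence in which every input recurs.

### 3.2 Autonomous continual learning

A **finite learner** consists of a finite set $Q$ of memory states and a rule $\Gamma(q,k,y)\in Q$, which gives the new state after input $x_k$ is seen with label $y\in\{0,1\}$. We assign weights $\theta^q$, called a **rest state**, to each $q$. The task is to find one control network that moves the weights between rest states as $\Gamma$ prescribes. Since $\Gamma$ may contain cycles, the network must be able to relearn indefinitely.

For this task, each input $x_k$ has a designated overlapping **partner** $x_{\bar k}$. In the ranking tasks of [1], a natural partner of the item pair $IJ$ is $JI$.

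## 4 Results

### 4.1 One neuromodulator reaches almost every target

**Theorem 4.1.** *Suppose every input overlaps some other input. Then every leaf $\mathcal L$ contains a thin set $S$ with the following property. Let $\delta>0$, let $U\subset\mathcal L$ be open and connected, and let $\theta,\theta^*\in U\setminus S$. There are indices $k_i$ and values $|m_i|<\delta$ such that*

$$\Phi_{k_T,m_T}\circ\dots\circ\Phi_{k_1,m_1}(\theta)=\theta^*,$$

*with all intermediate weights in $U$.*

The proof is in Appendix B. Already with $p=2$, every weight above the first layer can be set independently. The set $U$ can be a narrow tube around a path in the leaf, so the route can be prescribed as well as the destination. Some exceptional set is unavoidable: two units with identical incoming weights, biases and coefficients remain identical.

### 4.2 The network can generate the signal itself

**Theorem 4.2.** *Let $L\ge2$, let $\delta>0$, and let $(Q,\Gamma)$ be a finite learner. For almost every family of rest states $(\theta^q)_{q\in Q}$ with a common first layer, there is a control network with the following property. Suppose a trial $(x_k,y)$ occurs at $\theta^q$, and put $q'=\Gamma(q,k,y)$.*

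1. *If $q'=q$, the weights do not change.*
2. *If $q'\ne q$, this trial makes the first step of a fixed finite path ending exactly at $\theta^{q'}$. Each later step occurs at the next presentation of a specified one of $x_k,x_{\bar k}$, whatever its label. Other trials during the path leave the weights unchanged. Every step has $|m|<\delta$.*

To describe the resulting behavior, divide a lifetime into **blocks**. A block presents a nonempty set of inputs, closed under taking partners, with labels that are fixed during the block. An **epoch** is a stretch of trials containing every input of the block. The **record** $q\in\{0,1,*\}^p$ lists the most recent label of each input, with $*$ for inputs never shown.

**Corollary 4.3.** *Let $L\ge2$ and $p\le n_1$. Suppose the inputs are pairwise non-parallel and the readout takes both signs on $(-1,1)^{n_L}$. Let $\mathcal R:\{0,1,*\}^p\to\{0,1\}^p$ be any inference rule. For almost all initial weights, there are a control network and a number $T_0$ with the following property. In every lifetime whose blocks each last at least $T_0$ epochs, the responses to all $p$ inputs after each block are $\mathcal R(q)$, where $q$ is the current record.*

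Both proofs are in Appendix C.

**List-linking.** Fix eight $\pm1$ items, distinct up to sign. They give $p=56$ ordered pairs, fewer than the 200 units per layer used in [1]. Take $A_1$ such that $IJ$ overlaps $JI$, and let $\mathcal R$ answer by transitive closure. One control network then performs transitive inference and list-linking without test errors, for every hidden ranking of these items. The linking block contains only two inputs. A different control network makes the same main network answer the training pairs correctly and every inference pair incorrectly.

### 4.3 Overlap, width and nonlinearity are each needed

**Proposition 4.4.**

1. *Suppose $\langle x_k,\Lambda_ux_j\rangle=0$ for all $j\ne k$, for some first-layer unit $u$. Then sufficiently small updates preserve the sign of that unit's activity on $x_k$.*
2. *Suppose $n_{l-1}=1$ and $b_l=0$ for some $l\ge2$. Then sufficiently small updates preserve the sign of every entry of $W_l$.*
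3. *Replace tanh by the identity, set the biases to zero, and let all entries of each $A_l$ equal $\alpha_l>0$. Suppose $W_{l+1}$ is square and invertible. Then every update with $1+m\alpha_{l+1}\|h_l\|^2>0$ decreases*
$$I_l=\frac{\log|\det W_{l+1}|}{\alpha_{l+1}}-\frac{\|W_l\|_F^2}{2\alpha_l}$$
*by at least $\|\Delta W_l\|_F^2/(2\alpha_l)$.*

*Proof.* In 1, the preactivation changes only on trials with input $x_k$, by $z\mapsto z+m\langle x_k,\Lambda_ux_k\rangle\tanh z$. In 2, a weight changes by $w\mapsto w+m\Lambda_uh\tanh(wh)$ with $|h|<1$. Both claims follow from $|\tanh z|\le|z|$.

In 3, $W_{l+1}$ is multiplied on the right by $I+m\alpha_{l+1}h_lh_l^\top$. Hence $\log|\det W_{l+1}|$ changes by at most $m\alpha_{l+1}\|h_l\|^2$. The change in $\|W_l\|_F^2$ is exactly $2m\alpha_l\|h_l\|^2+\|\Delta W_l\|_F^2$. ∎

For uniform first-layer plasticity and pairwise non-parallel inputs, the overlap hypothesis of Theorem 4.1 is therefore necessary and sufficient. Under the updates in part 3, a linear network that has changed $W_l$ can never return to its earlier weights.

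## 5 Discussion

In a tanh network with overlapping inputs, the 3-factor rule places essentially no restriction on the reachable weights above the first layer. This bears on two findings of [1]. First, transitive generalization is not forced by Hebbian plasticity, since the same main network supports every inference rule. Second, the advantage of two neuromodulators cannot come from reaching additional generic upper-layer weights. Speed of learning and ease of meta-training remain possible explanations.

Overlap between inputs is often viewed as a source of interference. Here it also has a constructive role: it prevents updates from commuting, so their order can carry information to individual synapses.

These are existence results. We give no upper bound on the number of trials or on the width of the control network. By counting dimensions, almost every target needs at least $\dim E$ nonzero updates. The construction also assumes exact arithmetic and a fixed set of items. Whether rewriting can be made fast and robust to noise remains open.

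## Appendix A. Approach

The argument has four steps.

1. We treat the first layer using branch points in complex time. Separating tanh units by their complex singularities is an idea from [13].
2. We add layers one at a time, using Darboux's method of invariant polynomials and Ax's theorem [14].
3. We pass from flows to exact discrete updates by Krener's dimension-raising argument (see [15, 16]).
4. We perturb the resulting paths until the last-layer activity identifies the network's position along them.

Standard facts are stated in Appendix D.

**Notation.** Each $X_k$ is an analytic vector field on a leaf, and acts on functions by differentiation. A *bracket* is one of these fields or an iterated Lie bracket of them. The *singular set* consists of the points where the brackets fail to span the tangent space. It is the common zero set of a family of analytic minors.

By Lemma D.1, the singular set is thin if it contains no analytic hypersurface. We use the following observation twice.

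> **(T)** If the singular set is not the whole space and contains a hypersurface $\Sigma$, then all brackets are tangent to $\Sigma$.

Indeed, the singular set is invariant under the flows, by Theorem D.2. A field transverse to $\Sigma$ would sweep out an open singular set, and all the minors would vanish identically.

## Appendix B. Proof of Theorem 4.1

Until Section B.3 there are only two inputs, $x_1$ and $x_2$, and they overlap.

### B.1 The first layer

Let $z_{uj}$ be the preactivation of unit $u$ on $x_j$. Since (2) is invertible, the $z_{uj}$ are affine coordinates on the first-layer leaf. Writing (2) as $\left(\begin{smallmatrix}a_u&c_u\\c_u&d_u\end{smallmatrix}\right)$, we have

$$X_1=\sum_u\tanh z_{u1}\,(a_u\partial_{z_{u1}}+c_u\partial_{z_{u2}}),\qquad X_2=\sum_u\tanh z_{u2}\,(c_u\partial_{z_{u1}}+d_u\partial_{z_{u2}}).$$

**Lemma B.1.** *The singular set of these two fields is thin.*

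*Proof.* Put $\gamma_u=c_u/a_u\ne0$. Where all $z_{u1}\ne0$, use the local coordinates

$$\tau_u=a_u^{-1}\log|\sinh z_{u1}|,\qquad \rho_u=z_{u2}-\gamma_uz_{u1}.$$

Then $X_1=\sum_u\partial_{\tau_u}$ and

$$X_2=\sum_u\tanh z_{u2}\,\big(\gamma_u\coth z_{u1}\,\partial_{\tau_u}+(d_u-\gamma_uc_u)\,\partial_{\rho_u}\big), \tag{3}$$

where $d_u-\gamma_uc_u\neq0$.

Take a point at which the $\tau_u$ are distinct and all $\rho_u\ne0$. Suppose a covector annihilates $\operatorname{ad}_{X_1}^rX_2$ there for every $r\ge0$. Let $z_u(s)$ solve $\sinh z_u(s)=e^{a_us}\sinh z_{u1}$. By (3) and analyticity, for all real $s$,

$$\sum_uG_u(z_u(s))=0,\qquad G_u(z)=\tanh(\rho_u+\gamma_uz)\,(\alpha_u\coth z+\beta_u). \tag{4}$$

Here $\alpha_u,\beta_u$ are the components of the covector, multiplied by nonzero constants.

Fix $u$. The branch points of $z_v(s)$ lie on the line $\operatorname{Re}s=-\tau_v$. The terms with $v\ne u$ are therefore meromorphic in a vertical strip around $\operatorname{Re}s=-\tau_u$. Continue (4) vertically from $-\tau_u$ toward

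$$s_*=-\tau_u+\operatorname{sgn}(z_{u1})\,\frac{i\pi}{2a_u}.$$

Along this segment $z_u(s)\to i\pi/2$. Writing $z_u=i\pi/2+\xi$ gives $s=s_*+a_u^{-1}\log\cosh\xi$, which is even in $\xi$. By (4), the meromorphic function

$$G_u(i\pi/2+\xi)=\tanh(\rho_u+i\pi\gamma_u/2+\gamma_u\xi)\,(\alpha_u\tanh\xi+\beta_u)$$

is even near $0$, and hence everywhere.

Comparing its limits as $\xi\to\pm\infty$ gives $\beta_u=0$. If $\alpha_u\ne0$, the first factor is odd, so it has a zero or a pole at $\xi=0$. This forces $\rho_u=0$, which was excluded. Thus the covector vanishes.

The singular set is consequently contained in the finitely many hypersurfaces $\{z_{u1}=0\}$, $\{\rho_u=0\}$ and $\{\tau_u=\tau_v\}$. Applying $X_2$ to their defining functions gives, respectively,

$$c_u\tanh z_{u2},\qquad(d_u-\gamma_uc_u)\tanh z_{u2},\qquad \gamma_u\frac{\tanh z_{u2}}{\tanh z_{u1}}-\gamma_v\frac{\tanh z_{v2}}{\tanh z_{v1}}.$$

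None vanishes on an open piece of its hypersurface. By (T), the singular set contains no hypersurface. ∎

### B.2 Adding a layer

**Induction hypothesis.** In this section, $\theta$ ranges over the leaf $B$ of the layers already treated, with fields $X_1,X_2$. Let $f^1,f^2:B\to\mathbb R^n$, with $n\ge2$, be the activities of the highest of these layers. Assume:

- **(H1)** The singular set in $B$ is thin.
- **(H2)** The image of $(f^1,f^2)$ has nonempty interior in $\mathbb R^{2n}$.
- **(H3)** For each $k$, the functions $X_kf^1$ and $X_kf^2$ are linearly independent over $\mathbb R$.

For the first layer, (H1) is Lemma B.1 and (H2) is immediate. Also $X_kf^j_u$ is a nonzero multiple of $(1-\tanh^2z_{uj})\tanh z_{uk}$, which gives (H3).

By (H1), a ratio of analytic functions that is annihilated by $X_1$ and $X_2$ does not depend on $\theta$. By (H2), the vectors $f^1(\theta),f^2(\theta)$ are linearly independent for a dense set of $\theta$.

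**The new layer.** Add $N$ units with weights $w=(w_1,\dots,w_N)\in\mathbb R^{nN}$. Now put

$$z_{uj}=\langle w_u,f^j\rangle+b_u,\qquad e_{uj}=\exp(2z_{uj}),\qquad t_{uj}=\tanh z_{uj}=\frac{e_{uj}-1}{e_{uj}+1}.$$

The enlarged fields are

$$Y_k=X_k+\sum_ut_{uk}\,\partial_{uk},\qquad \partial_{uk}=\langle\Lambda_uf^k,\nabla_{w_u}\rangle.$$

They satisfy

$$Y_kz_{uj}=\langle w_u,X_kf^j\rangle+t_{uk}\langle\Lambda_uf^k,f^j\rangle. \tag{5}$$

Let $\mathbb K$ be the fraction field of the analytic functions on $B$. The entries of $w$ and $e$ are algebraically independent over $\mathbb K$. Indeed, for a dense set of $\theta$ the $z_{uj}$ are part of an affine coordinate system in $w$, and coordinates satisfy no polynomial relation with their exponentials. Thus

$$R=\mathbb K[w,e^{\pm1}],\qquad R_k=R\big[(1+e_{uk})^{-1}:u\le N\big]$$

are unique factorization domains. The field $Y_k$ preserves $R_k$. Let $\mathbb F$ be the fraction field of $R$. All components of all brackets lie in $\mathbb K[w,t]\subset\mathbb F$.

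**Removing the exponentials.** The next lemma uses the motion of the lower layers, which produces the term linear in $w$ in (5).

**Lemma B.2.** *Let $V$ be a nonzero vector with entries in $R$. Suppose that, for $k=1,2$,*

$$Y_kV+M_kV=c_kV,$$

*where $c_k\in R_k$ and $M_k$ is a matrix over $\mathbb K[t_{1k},\dots,t_{Nk}]$. Then $V$ is a monomial in $e^{\pm1}$ times a vector over $\mathbb K[w]$.*

*Proof.* Grade $R_1$ by the exponents of $(e_{12},\dots,e_{N2})$, and order the grades lexicographically. By (5), $Y_1+M_1$ preserves this grading. Comparing highest and lowest grades in the equation shows that $c_1$ is homogeneous of grade zero. Each graded piece of $V$ therefore satisfies the same equation.

Now consider the degree in $w$, treating $e$ as independent variables. On $R$, the only part of $Y_1+M_1$ that raises this degree is the $\mathbb K[w]$-linear operator

$$\mathcal E(e^\nu)=\ell_\nu e^\nu,\qquad \ell_\nu=2\sum_{u,j}\nu_{uj}\langle w_u,X_1f^j\rangle.$$

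Hence $c_1$ has degree at most one. Let $c$ be its part of degree one.

From a nonzero graded piece of $V$, choose an entry of maximal degree, and let $F$ be the top-degree part of that entry. Then $\mathcal EF=cF$. If $F'$ is obtained in the same way from any other nonzero piece, it follows that

$$F'\,\mathcal EF=F\,\mathcal EF'.$$

Let $e^\nu,e^{\nu'}$ be the lexicographically leading monomials of $F,F'$. Comparing coefficients of $e^{\nu+\nu'}$ gives $\ell_\nu=\ell_{\nu'}$, and (H3) gives $\nu=\nu'$. So $V$ has only one graded piece.

The same argument with $Y_2$ shows that only one exponent of $(e_{11},\dots,e_{N1})$ occurs in $V$. ∎

**Absence of conserved quantities.**

**Lemma B.3.** *The brackets of $Y_1,Y_2$ span the tangent space at some point.*

*Proof.* Let $\mathcal D$ be the $\mathbb F$-span of the brackets. By (H1), it projects onto all $\theta$-directions. Let $\mathcal V\subset\mathbb F^{nN}$ consist of the elements of $\mathcal D$ with zero $\theta$-component. We must show that $\mathcal V=\mathbb F^{nN}$. We refer to the $w_u$-directions as *block $u$*.

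*Step 1: $\mathcal V$ is defined over $\mathbb K(w)$.* The space $\mathcal V$ is stable under

$$v\mapsto[Y_k,v]=Y_kv-\sum_u(1-t_{uk}^2)J_{uk}v, \tag{6}$$

where $J_{uk}$ acts as $\Lambda_uf^k(f^k)^\top$ on block $u$ and as zero elsewhere.

If $\mathcal V\ne0$, let $V$ be the exterior product of a basis, scaled to have coprime entries in $R$. Stability gives $Y_kV+M_kV=c_kV$, with $M_k$ as in Lemma B.2 and $c_k\in\mathbb F$. The entries of $V$ remain coprime in $R_k$, and those of $c_kV$ lie in $R_k$. So $c_k\in R_k$.

By Lemma B.2, ratios of entries of $V$ lie in $\mathbb K(w)$. Hence the reduced echelon basis of $\mathcal V$ has entries in $\mathbb K(w)$.

*Step 2: for each $u$, either $\mathcal V$ contains block $u$, or all its elements have zero component in that block.* For a vector $v$ of the echelon basis, (6) becomes

$$X_kv+\sum_ut_{uk}\partial_{uk}v-\sum_u(1-t_{uk}^2)J_{uk}v.$$

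The $t_{uk}$ are algebraically independent over $\mathbb K(w)$, so each coefficient of this polynomial in $t$ belongs to $\mathcal V$. Thus $J_{uk}v\in\mathcal V$ and $X_kv\in\mathcal V$.

All pivot entries of $X_kv$ vanish, so $X_kv=0$. The echelon basis therefore does not depend on $\theta$.

By (H2), the matrices $f^1(\theta)f^1(\theta)^\top$ span all real symmetric matrices as $\theta$ varies. Hence $\mathcal V$ contains the vector $\Lambda_uHv_u$, placed in block $u$, for every symmetric $H$. If $v_u\ne0$, these vectors span the block.

*Step 3: the second alternative is impossible.* Suppose it holds for $u$. Choose finitely many brackets whose $\theta$-components form a basis over $\mathbb K$. Every bracket $Z$ differs from a $\mathbb K$-combination of these by an element of $\mathcal V$, and that element annihilates $z_{u1}$. So the functions $Zz_{u1}$ have bounded degree in $t:=t_{u1}$.

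Put $Z_r=\operatorname{ad}_{Y_1}^rY_2$ and $\kappa=\langle\Lambda_uf^1,f^1\rangle$. By (H2), $\kappa\neq0$ in $\mathbb K$. We claim that $Z_rw_u$ has degree at most $2r$ in $t$, and that

$$Z_rz_{u1}=\sigma_rt^{2r}+\text{lower powers of }t,\qquad \sigma_r\ne0.$$

For $r=0$, this follows from (5) and (H3).

For the induction step, $Y_1t=-\kappa t^3+\text{lower powers}$, while $Y_1$ sends $w_u$, $t_{u2}$ and elements of $\mathbb K$ to expressions of degree at most one. Also $Z_rt=(1-t^2)Z_rz_{u1}$. Substitute these facts into

$$Z_{r+1}w_u=Y_1Z_rw_u-Z_r(t\Lambda_uf^1),$$
$$Z_{r+1}z_{u1}=Y_1Z_rz_{u1}-Z_r\big(\kappa t+\langle w_u,X_1f^1\rangle\big).$$

Both have degree at most $2r+2$, and $\sigma_{r+1}=(1-2r)\kappa\sigma_r\ne0$. The degrees are unbounded, which is a contradiction. ∎

**Absence of barriers.** Lemma B.3 still allows a singular hypersurface that separates two regions of weight space. We now exclude this.

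**Lemma B.4.** *The singular set of $Y_1,Y_2$ is thin.*

*Proof.* Suppose it contains a hypersurface $\Sigma$. By Lemma B.3 and (T), all brackets are tangent to $\Sigma$. By (H1), some point of $\Sigma$ lies over a nonsingular point of $B$, and there the projection $\Sigma\to B$ is a submersion.

Shrink $\Sigma$ to a graph over a product of balls, with coordinates $\theta$ and $w'$, where $w'$ consists of $nN-1$ entries of $w$. Let $\mathbb L$ be the fraction field of the analytic functions on $\Sigma$. Let $\mathbb L_0\supset\mathbb K$ be the subfield annihilated by all $\partial/\partial w'_i$.

*Step 1: the $z_{uj}$ are linearly independent over $\mathbb Q$ modulo $\mathbb L_0$.* Otherwise there is a nonzero integer array $\nu$ such that, on $\Sigma$,

$$\langle w,M(\theta)\rangle=g(\theta),\qquad M_u=\nu_{u1}f^1+\nu_{u2}f^2,$$

with $g$ analytic. Shrink $\Sigma$ so that $M\ne0$. Each fibre of $\Sigma$ over $\theta$ is then open in the hyperplane given by this equation. Tangency of $Y_k$ gives

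$$\langle w,X_kM\rangle+\sum_ut_{uk}\langle\Lambda_uf^k,M_u\rangle=X_kg$$

on the fibre, and by analyticity on the entire hyperplane.

Since tanh is bounded, the linear function $\langle w,X_kM\rangle$ is bounded on that hyperplane. So $X_kM$ is parallel to $M$ for $k=1,2$. Ratios of entries of $M$ are therefore constant. But by (H2), some $M_u$ takes all values in an open subset of $\mathbb R^n$, and $n\ge2$. This is a contradiction.

*Step 2: the ideal of $\Sigma$ is principal.* Let $\mathfrak p$ be the kernel of the restriction map $R\to\mathbb L$. It is prime. It is nonzero because it contains a nonzero maximal minor from Lemma B.3, after clearing denominators.

Let $r$ be the rank of $(\partial z_{uj}/\partial w'_i)$. By Step 1 and Theorem D.3,

$$\operatorname{trdeg}_{\mathbb L_0}\mathbb L_0(z,e)\ge2N+r.$$

Choose $nN-1-r$ entries of $w'$ whose differentials, together with those of $z$, span all the $dw'_i$. There are $\mathbb L$-combinations of the $\partial/\partial w'_i$ that annihilate $\mathbb L_0(z,e)$ and are dual to the chosen entries. These entries are therefore algebraically independent over $\mathbb L_0(z,e)$. Since each $z_{uj}\in\mathbb L_0(w)$, we obtain

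$$\dim R/\mathfrak p\ \ge\ \operatorname{trdeg}_{\mathbb L_0}\mathbb L_0(w,e)\ \ge\ 2N+nN-1\ =\ \dim R-1.$$

Thus $\mathfrak p$ has height one, and $\mathfrak p=(F)$ by unique factorization.

*Step 3: no such $F$ exists.* Tangency gives $Y_kF=c_kF$ with $c_k\in R_k$. By Lemma B.2, we may take $F\in\mathbb K[w]$. It has positive degree, since $\mathfrak p\cap\mathbb K=0$. Scale $F$ so that one monomial of top degree has coefficient $1$.

The expression

$$Y_kF=X_kF+\sum_ut_{uk}\partial_{uk}F$$

has degree at most $\deg F$ in $w$, so $c_k$ has no terms of positive degree. Comparing coefficients of the chosen monomial gives $c_k=0$. Independence of the $t_{uk}$ then yields $X_kF=0$ and $\partial_{uk}F=0$.

The first identity says that $F$ has constant real coefficients. The second says that $\langle\Lambda_uf^k(\theta),\nabla_{w_u}F\rangle=0$ for all $\theta$ and $u$. By (H2), $\nabla F=0$, which is a contradiction. ∎

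**Closing the induction.** Lemma B.4 is (H1) for the enlarged network, whose highest activities are the $t_{uj}$. When $f^1,f^2$ are independent, the map $w\mapsto(z_{uj})$ is onto, which gives (H2). By (5), $Y_1t_{u1}$ is nonzero and does not involve $t_{u2}$, while $Y_1t_{u2}$ has degree two in $t_{u2}$. This and the symmetric statement give (H3).

Hence, at every depth, the singular set of every two-input leaf is thin.

### B.3 More inputs

Let $\mathcal L$ be a leaf for all $p$ inputs. For an overlapping pair $j,k$, let $E_{jk}\subset E$ be the corresponding two-input space. Let $S_{jk}\subset\mathcal L$ be the set where the brackets of $X_j,X_k$ fail to span $E_{jk}$.

Suppose $S_{jk}$ contains a hypersurface. If $E_{jk}$ is transverse to it somewhere, then it meets a two-input leaf in a hypersurface of that leaf. Otherwise it contains an open piece of a two-input leaf. Both possibilities contradict the preceding sections, so $S_{jk}$ is thin by Lemma D.1.

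Every input overlaps another, so the spaces $E_{jk}$ sum to $E$. The singular set $S$ of $\mathcal L$ lies in $\bigcup S_{jk}$, and is therefore thin.

### B.4 Exact discrete updates

Decrease $\delta$ so that $\delta<1$ and $\delta|\langle f,\Lambda_uf\rangle|<1$ for every unit $u$ and every possible presynaptic vector $f$.

For $|m|<\delta$, the map $\Phi_{k,m}$ is a diffeomorphism, with inverse jointly analytic in $m$ and the weights. To see this, invert one layer at a time, starting from the first. Once the old presynaptic vector $f$ is known, the new weights of unit $u$ determine $z+m\langle f,\Lambda_uf\rangle\tanh z$, where $z$ is its old preactivation. This expression is an analytic diffeomorphism of $z\in\mathbb R$. It determines $z$, and hence the old weights.

Let $D=\dim E$. We claim that for each $i\le D$ there are indices $k_1,\dots,k_i$ such that

$$\Psi_i(m_1,\dots,m_i)=\Phi_{k_i,m_i}^{-1}\circ\dots\circ\Phi_{k_1,m_1}^{-1}(\theta^*)$$

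embeds some nonempty open subset of $(-\delta,\delta)^i$, with all points along the way in $U\setminus S$.

The case $i=0$ is trivial. If $i<D$, some $X_k$ fails to be tangent to the image at some point, since otherwise all brackets would be tangent to it. The derivative of $\Phi_{k,m}^{-1}$ in $m$ at $m=0$ is $-X_k$. Appending this map raises the rank by one, which proves the claim.

The image $O$ of $\Psi_D$ is open, and each of its points reaches $\theta^*$ in $D$ updates. By Lemma D.1, $U\setminus S$ is connected. By Theorem D.2, $\theta$ can be joined to a point of $O$ within $U\setminus S$ by finitely many flows of the fields $\pm X_k$.

The updates (1) are Euler steps for these flows. A sufficiently fine discretization stays in $U$ and ends in $O$. The final $D$ updates then reach $\theta^*$ exactly. This proves Theorem 4.1. ∎

Call $D$ consecutive steps a **regular segment** if, with their starting point fixed, the derivative of their endpoint in their $D$ neuromodulator values is invertible. The final $D$ steps above form a regular segment. Indeed, if $G$ is their endpoint map, differentiating $G(\Psi_D(m),m)=\theta^*$ gives $\partial_mG=-(\partial_\theta G)\,d\Psi_D$.

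## Appendix C. Constructing the control network

### C.1 Proof of Theorem 4.2

**Rest states.** Almost every family with a common first layer has three properties:

- **(a)** Each $\theta^q$ is nonsingular in its two-input leaf, for every pair $k,\bar k$.
- **(b)** The vectors $h_L^k(\theta^q)$ are distinct for distinct $(q,k)$.
- **(c)** $X_jh_L^k(\theta^q)\ne0$ for all $j,k,q$.

Property (a) follows from Appendix B and Fubini's theorem. For (b) and (c), it suffices to show that the relevant analytic functions are not identically zero. For (b), suitable weights separate any two inputs, and different rest states have independent last layers.

For (c), apply the computation (5) to a last-layer unit, with any two inputs. Its first term is linear in $w_u$ and its second is bounded. Their sum can vanish identically only if both do, which would force $\langle\Lambda_uh_{L-1}^j,h_{L-1}^k\rangle\equiv0$. This inner product has one summand for each unit of layer $L-1$. Fix the lower layers so that $h_{L-2}^j$ and $h_{L-2}^k$ are nonzero. Each summand then depends only on its own unit's weights, and vanishes somewhere but not everywhere. The sum is therefore not identically zero.

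**Paths that identify themselves.**

**Lemma C.1.** *Let $\theta\ne\theta^*$ be rest states, let $k\le p$, and let $\mathcal F\subset\mathbb R^{n_L}$ be finite. There is a path $\theta=\theta_0,\dots,\theta_T=\theta^*$ of updates with $|m_i|<\delta$ that begins with $x_k$ and uses only $x_k,x_{\bar k}$, such that the vectors $h_L^a(\theta_i)$ are distinct for distinct $(i,a)$ and lie outside $\mathcal F$ when $0<i<T$.*

*Proof.* Both states lie in one leaf for the pair $k,\bar k$, because their first layers agree. Begin with the step $\Phi_{k,0}$. Append two paths from $\theta$ to itself and one from $\theta$ to $\theta^*$, all from Section B.4. The result contains three disjoint regular segments.

Keep the input sequence fixed. By the implicit function theorem, the nearby neuromodulator sequences that end at $\theta^*$ form a connected analytic manifold $\mathcal M$. For each regular segment, the values outside that segment are local coordinates on $\mathcal M$. It suffices to show that none of the finitely many forbidden equalities holds identically on $\mathcal M$.

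Consider $g=h_L^a(\theta_i)-h_L^b(\theta_j)$ with $(i,a)\ne(j,b)$. Choose a regular segment that has neither $\theta_i$ nor $\theta_j$ among its interior states. Express the states before it by forward updates from $\theta$, and those after it by inverse updates from $\theta^*$. In these coordinates, $g$ extends analytically to the whole cube of values in $(-\delta,\delta)$.

At the origin of the cube, each of $\theta_i,\theta_j$ equals $\theta$ or $\theta^*$. By (b), $g\ne0$ there, unless $a=b$ and both states lie on the same side of the segment. In that case take $i<j$. At the origin, $\partial g/\partial m_j$ equals $-X_{k_j}h_L^a$ evaluated at $\theta$ or $\theta^*$, which is nonzero by (c). So $g\not\equiv0$.

Similarly, for $0<i<T$, differentiating in $m_i$ or $m_{i+1}$ shows that $h_L^a(\theta_i)$ is nonconstant on $\mathcal M$. It is therefore not identically equal to any point of $\mathcal F$. ∎

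**Control network.** Apply Lemma C.1 in turn to every triple $(q,k,y)$ with $\Gamma(q,k,y)\ne q$. Each time, let $\mathcal F$ contain the last-layer activities of all rest states and all paths already chosen. On the resulting finite set of weight states, $h_L$ determines both the state and the input. It also determines the response, so $(h_L,\phi)$ determines the label.

Prescribe $\mathcal C$ as follows.

- At $\theta^q$, on a trial $(x_k,y)$, output $0$ if $\Gamma(q,k,y)=q$. Otherwise output the first value of the corresponding path.
- At an interior state of a path, output the next value if the input is the one required for the next step. Otherwise output $0$.

This prescribes values in $(-1,1)$ at finitely many distinct points $(h_L,\phi)$. By Theorem D.4, a network with one hidden layer interpolates their inverse hyperbolic tangents. Adding the tanh output gives $\mathcal C$. ∎

### C.2 Proof of Corollary 4.3

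**Every response table can be represented.** For any bias $b$, the functions $w\mapsto\tanh(\langle w,x_k\rangle+b)$ are linearly independent. To isolate the $k$th term of a relation, differentiate once for each $j\ne k$, along a vector orthogonal to $x_j$ but not to $x_k$. Its coefficient must vanish, since no derivative of tanh is identically zero.

The rows of $W_1$ can therefore be chosen successively to make $h_1^1,\dots,h_1^p$ linearly independent. By analyticity, this holds for almost every $W_1$.

For such $W_1$, the matrix $W_2$ can assign arbitrary preactivations to the $p$ inputs. Given a response table, send its two classes to two independent activity vectors in each of the layers $2,\dots,L-1$. In layer $L$, send them to vectors on which the readout has the required strict signs. Thus each table is realized by a nonempty open set of upper-layer weights.

**The learner.** Let $Q=\{0,1,*\}^p$, and let $\Gamma(q,k,y)$ overwrite entry $k$ with $y$. Take the initial weights as the rest state of $(*,\dots,*)$. By Fubini's theorem, for almost all initial weights we can choose the other rest states so that $\theta^q$ realizes $\mathcal R(q)$ and Theorem 4.2 applies.

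Let $T$ be the greatest length of the paths constructed. A block that begins at a rest state triggers at most $p$ paths. Until the current record is reached, every epoch advances at least one step, because the block contains the partner of each of its inputs. The weights then stay fixed for the rest of the block. Induction over blocks proves the claim with $T_0=pT$. ∎

## Appendix D. Supplementary mathematical statements

**Lemma D.1.** *Let $S$ be the common zero set of a family of real-analytic functions on an affine space. If $S$ contains no analytic hypersurface, then $S$ is thin. Removing a thin set from a connected open set leaves it connected.*

*Proof.* Every zero of a nonzero analytic function lies in $\{g=0,\ dg\ne0\}$ for some partial derivative $g$ of that function, possibly of order zero. Hence $S$ is covered by countably many connected analytic hypersurfaces. On each of them, some member of the family is not identically zero. Repeating the argument in charts gives codimension two. For the last claim, a generic perturbation of a path is transverse to countably many given submanifolds, and so misses those of codimension at least two. ∎

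**Theorem D.2** (Nagano; Chow–Rashevskii; see [16, Ch. 5]). *For a family of analytic vector fields, the dimension of the span of the brackets is constant along each integral curve. If the brackets span at every point of a connected manifold, then any two points are joined by finitely many forward or backward integral curves.*

**Theorem D.3** (Ax [14, Thm. 3]). *Let $\mathbb L$ be a field of characteristic zero with derivations $\partial_i$ whose common field of constants is $\mathbb L_0$. Let $y_1,\dots,y_s\in\mathbb L$ and $e_1,\dots,e_s\in\mathbb L^\times$ satisfy $\partial_ie_j=e_j\,\partial_iy_j$. If the $y_j$ are linearly independent over $\mathbb Q$ modulo $\mathbb L_0$, then*

$$\operatorname{trdeg}_{\mathbb L_0}\mathbb L_0(y,e)\ge s+\operatorname{rank}(\partial_iy_j).$$

**Theorem D.4** ([17, Thm. 5.1]). *Arbitrary real values at $s$ distinct points of Euclidean space can be interpolated exactly by a linear combination of $s$ functions of the form $\tanh(\langle a,\cdot\rangle+b)$.*
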